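# Strategic Representation for Typical Users: The Exact Error Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that displays $k$ of an item's $n$ attributes can pick those most likely to make the user accept. How large must $k$ be before the user can choose well? Nair et al. (2022), who introduced this model, conjectured that returns to $k$ broadly diminish. For every fixed $d$, we determine the limiting optimal error for almost all valuations built from $\pm1$ interactions among $d$ attributes, when items are uniform over a large ground set. For $d\ge2$, the user gains nothing until $k$ is of order $(n^d/\log n)^{1/(d+1)}$. At this scale her error falls along an explicit curve, which starts with *increasing* returns. The lower bound covers all choice functions, and a construction matches it, constants included. For selective users we also find a sharp threshold below which the system earns nothing.

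## 1 Introduction

People often judge an item from a summary prepared by someone who wants them to accept it. In the *strategic representation* model of Nair, Ghalme, Talgam-Cohen and Rosenfeld (2022), a user commits to a rule for accepting summaries. A system then describes each item by a subset of its true attributes, and picks an accepted subset whenever one exists.

Nair et al. show that the user can choose perfectly if worthwhile items are exactly those containing one of a family of $k$-sets. They also exhibit a valuation for which they argue that the error decreases convexly in $k$. They conjecture, informally, that such diminishing returns hold more widely. If so, short representations would give users most of the available protection.

Consider, however, a user looking for an apartment. Some pairs of features work well together for her, other pairs clash, and she wants the apartment if the balance is positive. Her taste involves only pairwise interactions, yet no short list of features settles the balance. We show that a typical user of this kind needs to see about $(n^2/\log n)^{1/3}$ features.

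**Overview of our results.** We study valuations with random $\pm1$ weights on $d$-sets of attributes. Define

$$
\kappa_1(n)=\sqrt n,\qquad 
\kappa_d(n)=\left(\frac{(d+1)\,n^d}{2\ln n}\right)^{1/(d+1)}\quad(d\ge2).
$$

Our main result (Thm. 2.3) is that at $k\sim t\kappa_d(n)$ the optimal error converges to $\Psi_\tau(t^{(d+1)/2})$. Here $\tau$ is the user's quality threshold, and $\Psi_\tau$ is an explicit function that is the same for every $d$. The proof combines a bound on how sharply any choice function can respond to quality (Thm. 4.5) with a construction that attains it (Thm. 4.7).

We then draw three conclusions about the balance of power (Sec. 5).

- For each $d\ge2$, diminishing returns fail for almost every such valuation.
- These users need on the order of $\binom qd$ examples, where $q$ is the size of the ground set. The bound of Nair et al. calls for $\binom qk$.
- A user with $\tau>0$ should reject almost everything until $k$ reaches $\tau^{2/(d+1)}\kappa_d(n)$. Against her, shorter representations hurt the system.

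### 1.1 Relation to Approximation by DNFs

Once the system responds, a choice function acts on items as a monotone DNF of width at most $k$. We are therefore asking how well such a DNF can approximate a random degree-$d$ threshold function.

For $d=1$ the target is a majority function. O'Donnell and Wimmer (2007) found the scale $\sqrt n$ for majority on the Boolean cube, using the random DNF of Talagrand (1996). Our contribution in this case is the exact limiting error.

Our main contribution is the case $d\ge2$. A standard way to bound width from below is through average sensitivity (Boppana, 1997; Traxler, 2009; Scheder and Tan, 2013). On the cube, degree-$d$ threshold functions have average sensitivity $O(d\sqrt n)$ (OpenAI, 2026), so that method stops at $\sqrt n$. We go further by measuring the *weight* of the pivotal attributes as well as their number.

General upper bounds are far above our scale. They give width linear in $n$ for arbitrary functions on the cube (Blais and Tan, 2013), or apply to monotone functions of bounded influence (Liu and Meng, 2026; Filmus and Minzer, 2026).

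### 1.2 Related Work

**Strategic learning and disclosure.** Much of the theory following Hardt et al. (2016) concerns the learnability of induced classes; see Filmus et al. (2026). We study the error that remains when data are unlimited. Error-minimizing acceptance rules for hard evidence go back to Glazer and Rubinstein (2006), and Hoefer et al. (2021) study their computation. Guo and Spiess (2026) derive asymptotic losses for policies that highlight features to assist a decision maker.

**Planted subgraphs.** Our construction leads to the likelihood ratio of a planted dense subhypergraph. We analyze it by a truncated second moment, as Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014) do for matrices and graphs. The exponent $2/3$ occurs in those detection problems where the sum test and the scan test exchange roles.

**Tools for the lower bound.** We use Stein's (1972) characterization of the Gaussian and the cylinder discrepancy of Babai, Nisan and Szegedy (1992). Lemma 4.4 is a localized analogue of Traxler's inequality. Its random-order argument comes from Paturi, Pudlák and Zane (1997), as applied by Scheder and Tan (2013).

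## 2 A Formalization of the Error Curve

### 2.1 Learning Setting

Items are the $n$-subsets $x$ of a ground set $E$ of size $q$, drawn uniformly. This is the distribution in the diminishing-returns example of Nair et al. An item is *worthwhile* if $v(x)>0$.

A representation of $x$ is a subset $z\subseteq x$ with $k_1\le|z|\le k_2$, and we write $k=k_2$. A choice function $h$ accepts or rejects each representation. Its *induced function* has $f_h(x)=1$ if $x$ contains an accepted representation, and $f_h(x)=0$ otherwise. The system's payoff is the *engagement* $\mathbb E f_h(x)$. The user's optimal error is

$$
\varepsilon_k=\min_h\ \Pr_x\big[f_h(x)\ne \mathbf 1\{v(x)>0\}\big].
$$

Every $f_h$ is a monotone DNF of width at most $k$. Conversely, any such DNF is induced on items by accepting the $k$-sets that contain one of its terms. Hence $\varepsilon_k$ is nonincreasing in $k$, does not depend on $k_1$, and equals the approximation error of the class $H_k$ of Nair et al.

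### 2.2 User Types

**Definition 2.1.** Fix $d\ge1$ and $\tau\in\mathbb R$. A *weight vector* $w$ gives a sign $w(T)\in\{\pm1\}$ to each $d$-subset $T$ of $E$. With $N=\binom nd$, let

$$
W(z)=\sum_{T\subseteq z,\ |T|=d}w(T),\qquad g(x)=\frac{W(x)}{\sqrt N},\qquad v(x)=g(x)-\tau .
$$

We call $g(x)$ the item's *quality*. The user is *selective* if $\tau>0$.

We draw $w$ uniformly at random. The choice function may depend on $w$ arbitrarily.

### 2.3 The Limiting Error

Throughout, $\gamma$ is a standard Gaussian and $G(u)=1-\exp(-e^u)$.

**Definition 2.2.** For $F:\mathbb R\to[0,1]$ and $c\ge0$, let

$$
\mathcal E_\tau(F)=\mathbb E\big[F(\gamma)\mathbf 1\{\gamma\le\tau\}+(1-F(\gamma))\mathbf 1\{\gamma>\tau\}\big],
\qquad
\Psi_\tau(c)=\inf_{b\in\mathbb R}\mathcal E_\tau(G_{c,b}),
$$

where $G_{c,b}(u)=G(cu+b)$.

The value $\Psi_\tau(0)=\min\{\Pr[\gamma>\tau],\Pr[\gamma\le\tau]\}$ is the error of the better constant rule. Since $0<G'\le1/e$, the function $\Psi_\tau$ is $(1/e)$-Lipschitz. Taking $b=-c\tau$ shows that $\Psi_\tau(c)\to0$ as $c\to\infty$, so we set $\Psi_\tau(\infty)=0$.

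**Theorem 2.3.** *Fix $d\ge1$ and $\tau\in\mathbb R$. Let $n\to\infty$ with $q/n^{\max\{d,2\}}\to\infty$, $1\le k\le n$, and $k/\kappa_d(n)\to t\in[0,\infty]$. Then, in probability over $w$,*

$$
\varepsilon_k\longrightarrow\Psi_\tau\big(t^{(d+1)/2}\big).
$$

Proof in Appx. C.

## 3 Warm-up: Additive Users

This section gives intuition only. Let $d=1$ and $k=t\sqrt n$. Nearly every item has $k$ good attributes, so accepting all representations that look good is useless.

However, the *number* of all-good $k$-subsets of an item is roughly proportional to $(1+g/\sqrt n)^k\approx e^{tg}$. Suppose the user accepts a sparse random family of all-good sets, as in O'Donnell and Wimmer (2007). The number of accepted sets inside an item is then roughly Poisson with mean $e^{tg+b}$, and the item is chosen with probability about $G(tg+b)$.

The slope $t=k/\sqrt n$ is the largest amount of quality that one representation can display. We will show that this quantity is the best possible slope for every $d$.

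## 4 Strategic Users Who Choose Optimally

In this section and Appx. A–B, we assume the hypotheses of Thm. 2.3 with $0<t<\infty$. Put

$$
c=t^{(d+1)/2},\qquad K=\binom kd,\qquad L=\ln\frac nk,\qquad
M=\begin{cases}k&d=1,\\ \sqrt{2KkL}&d\ge2.\end{cases}
$$

Since $L\sim(\ln n)/(d+1)$ and $K/N\sim(k/n)^d$, we have $M/\sqrt N\to c$.

### 4.1 A Lower Bound via Pivotal Attributes

For the lower bound we draw $a_1,\dots,a_n$ independently and uniformly from $E$, and set $x=\{a_1,\dots,a_n\}$. A repetition has probability at most $n^2/q$, so errors and engagement change by $o(1)$.

For a $d$-set $I\subseteq[n]$, let $w_I=w(\{a_i:i\in I\})$ if these attributes are distinct, and $w_I=0$ otherwise. Write

$$
g_j=N^{-1/2}\sum_{I\subseteq[j]}w_I,\qquad g=g_n,\qquad \ell=n-\lceil n/\sqrt k\,\rceil .
$$

The lower bound uses three properties of the weights.

**Definition 4.1.** A sequence of weight vectors, indexed by $n$, is *regular* if the following nonnegative quantities tend to zero:

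$$
\begin{aligned}
\Delta_1&=\sqrt N\,\sup_{u_1,\dots,u_d}\big|\mathbb E_a[w_{[d]}\,u_1\cdots u_d]\big|,\\
\Delta_2&=N^{-1/2}\,\mathbb E_a\max_{z\subseteq x,\ |z|\le k}\big(|W(z)|-M|z|/k\big),\\
\Delta_3&=\mathbb E_a(g-g_\ell)^2+\tfrac nk\,\mathbb E_a(g-g_{n-1})^2 .
\end{aligned}
$$

Here each $u_i$ is a complex function of $(a_1,\dots,a_d)$ that has modulus at most $1$ and does not depend on $a_i$.

**Lemma 4.2.** *For random $w$, $\Delta_1+\Delta_2+\Delta_3\to0$ in probability.*

Fix a regular sequence, and any sequence $f$ of monotone DNFs of width at most $k$. Call position $i$ *pivotal* if $f(x)=1$ and deleting position $i$ makes $f$ equal to $0$. Let $P$ be the set of pivotal positions. Their attributes are distinct and belong to every term contained in $x$, so $|P|\le k$. We write $W(P)$ for the weight of this set of attributes.

The next lemma says that $f$ responds to quality only through the weight of its pivotal attributes. Below, a *test function* is smooth and compactly supported.

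**Lemma 4.3.** *The quality $g$ converges in law to $\gamma$. For every test function $\psi$,*

$$
\mathbb E\big[f\cdot(g\psi(g)-\psi'(g))\big]=N^{-1/2}\,\mathbb E[W(P)\psi(g)]+o(1).
$$

We also need to bound the number of pivotal attributes at each level of quality.

**Lemma 4.4.** *For every test function $\psi\ge0$ and every $\lambda>0$,*

$$
\mathbb E\Big[\frac{|P|}k\,\psi(g)\Big]\le
\mathbb E\big[\big(\lambda-(1+\ln\lambda)(1-f)\big)\psi(g)\big]+o(1).
$$

Let $F(u)$ be the limiting probability of choosing an item of quality $u$. The two lemmas combine into the inequality $|F'|\le c(1-F)\ln\frac1{1-F}$, which yields our main structural result.

**Theorem 4.5.** *Every subsequence has a further subsequence along which the engagement of $f$ tends to $\mathbb EF(\gamma)$ and its error tends to $\mathcal E_\tau(F)$, where*

$$
F\equiv0,\qquad F\equiv1,\qquad\text{or}\qquad F=G\circ U\ \text{ for a $c$-Lipschitz }U:\mathbb R\to\mathbb R .
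$$

*In particular, the error of $f$ is at least $\Psi_\tau(c)-o(1)$.*

Proofs in Appx. A.

### 4.2 An Optimal Choice Function

Fix $0<c_0<c$ and $b\in\mathbb R$. Set $\theta=c_0\sqrt N/K$, which is below $1$ for large $n$, and $\alpha=e^{b+c_0^2/2}$. The user builds her choice function as follows.

1. Give each $k$-set $z$ the score $\Lambda(z)=\prod_{T\subseteq z,\,|T|=d}(1+\theta w(T))$.
2. Mark each $k$-set independently with probability $1-\exp\big(-\alpha\Lambda(z)/\binom nk\big)$.
3. Commit to accepting exactly the marked sets.

Let $Z(x)$ be the average score of the $k$-subsets of $x$. Over the marking, $x$ is chosen with probability exactly $1-e^{-\alpha Z(x)}$. The average score is essentially a function of quality.

**Lemma 4.6.** *For a fixed item $x$ and random $w$, $\;Z(x)-e^{c_0g(x)-c_0^2/2}\to0$ in probability.*

**Theorem 4.7.** *The expected error of this choice function tends to $\mathcal E_\tau(G_{c_0,b})$. Hence $\limsup\mathbb E_w\varepsilon_k\le\Psi_\tau(c)$.*

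Proofs in Appx. B.

## 5 Balance of Power

We keep the assumptions of Thm. 2.3. Proofs for this section are in Appx. C.

### 5.1 User's Perspective

#### 5.1.1 User approximation error

Let $\Gamma(t)=\Psi_\tau(0)-\Psi_\tau(t^{(d+1)/2})$ be the limiting gain over a constant rule.

**Corollary 5.1.** *If $d\ge2$, then $k\mapsto\varepsilon_k$ fails to be convex with probability tending to $1$. For $\tau=0$ and every $d\ge1$,*

$$
\Gamma(t)\sim\frac{\sqrt{2/\pi}}{e}\;t^{(d+1)/2}\qquad\text{as }t\to0 .
$$

Thus, for $\tau=0$, doubling $k$ early in the curve multiplies the gain by about $2^{(d+1)/2}$. Diminishing returns would allow a factor of at most $2$.

#### 5.1.2 User estimation error

Suppose the user knows $d$ and $\tau$, but learns about $w$ only from $m$ independent labeled items. She needs long representations, yet her need for data is set by $d$.

**Proposition 5.2.** *Let $Q=\binom qd$. If $m/Q\to\infty$, some learner has expected error $\Psi_\tau(t^{(d+1)/2})+o(1)$. If $m/Q\to0$, every learner has expected error at least $\Psi_\tau(0)-o(1)$. Expectations include the draw of $w$.*

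### 5.2 System's Perspective

Nair et al. argue from an example that the system can profit from a smaller $k_2$. Against a typical selective user, reducing $k_2$ too far removes all engagement.

**Corollary 5.3.** *Let $\tau>0$, and let the user choose optimally.*

1. *If $t\le\tau^{2/(d+1)}$, then $\Gamma(t)=0$ and engagement tends to $0$ in probability.*
2. *If $t>\tau^{2/(d+1)}$, then $\Gamma(t)>0$ and engagement is at least $\Gamma(t)-o(1)$ with probability tending to $1$.*

## 6 Discussion

A valuation of low order can require a choice function of high order. For the users studied here, the required order is $n^{d/(d+1)}$ up to a logarithmic factor, and no learning algorithm can lower it. Guarantees for small $k$ therefore need a stronger assumption than low-order interactions.

The result has limits. It is asymptotic, and its lower bound assumes $q\gg n^{\max\{d,2\}}$; we do not know whether $q\gg n$ suffices. Its upper bound concerns almost all weight vectors, so particular valuations may be harder. Finally, as in the original model, the system always finds an accepted representation if one exists. A computationally limited system could lead to a different curve.

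## A Missing Proofs from Section 4.1

### Proof of Lemma 4.2

**The quantity $\Delta_1$.** Splitting each $u_i$ into real and imaginary parts costs a factor $2^d$. By multilinearity, it then suffices to consider $\pm1$-valued functions. There are $2^{dq^{d-1}}$ choices of these.

For each choice, the expectation is $q^{-d}\sum_Tw(T)c_T$ with $|c_T|\le d!$, so $\sum_Tc_T^2\le d!\,q^d$. By Hoeffding's inequality, its modulus exceeds $\delta/\sqrt N$ with probability at most

$$
2\exp\big(-\delta^2q^d/(2\,d!\,N)\big).
$$

Since $q/N\to\infty$, the union bound tends to zero for every fixed $\delta>0$.

**The quantity $\Delta_2$.** For $d=1$ it is zero. Let $d\ge2$ and fix $x$. A set $z\subseteq x$ of size $sk$, with $0<s\le1$, contains at most $s^dK\le s^2K$ sets of size $d$. Hence

$$
\Pr_w\big[|W(z)|>M(s+1/L)\big]\le2\exp\big(-kL(1+1/L)^2\big)\le2e^{-kL-2k}.
$$

There are at most $(en/k)^k=e^{kL+k}$ sets $z$, and always $|W(z)|\le K$. Therefore $\mathbb E_w\Delta_2\le(M/L+2Ke^{-k})/\sqrt N\to0$.

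**The quantity $\Delta_3$.** The expectation $\mathbb E_{w,a}[w_Iw_{I'}]$ is the probability that $I$ and $I'$ carry the same $d$-set of attributes. This is at most $(d/q)^{|I'\setminus I|}$. So for each $I$,

$$
\sum_{I'\ne I}\mathbb E_{w,a}[w_Iw_{I'}]\le(1+dn/q)^d-1=o(1). \tag{1}
$$

At most $Nd(n-j)/n$ sets $I$ are not contained in $[j]$. Thus $\mathbb E_{w,a}(g-g_j)^2\le2d(n-j)/n$ for large $n$, and $\mathbb E_w\Delta_3=O(k^{-1/2})$. Markov's inequality completes the proof. ∎

### Proof of Lemma 4.3

Let $I=[d]$, and let $f_{-i}$ be the value of $f$ after deleting position $i$. By monotonicity,

$$
f=\mathbf 1\{I\subseteq P\}+f_I,\qquad f_I=1-\prod_{i\in I}(1-f_{-i}).
$$

Write $\mathbf i=\sqrt{-1}$ and let $\xi\in\mathbb R$. Symmetry of the positions gives

$$
\mathbb E[fge^{\mathbf i\xi g}]
=N^{-1/2}\mathbb E[W(P)e^{\mathbf i\xi g}]+\sqrt N\,\mathbb E[f_Iw_Ie^{\mathbf i\xi g}]. \tag{2}
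$$

Put $\tilde g=g-w_I/\sqrt N$ and condition on $a_{d+1},\dots,a_n$. Every $d$-set $I'\ne I$ omits some position of $I$. Hence $e^{\mathbf i\xi\tilde g}$ is a product $u_1\cdots u_d$ as in Def. 4.1. So is $e^{\mathbf i\xi\tilde g}\prod_{i\in I}(1-f_{-i})$. It follows that

$$
\sqrt N\,\big|\mathbb E[f_Iw_Ie^{\mathbf i\xi\tilde g}]\big|\le2\Delta_1 .
$$

Since $e^{\mathbf i\xi g}=e^{\mathbf i\xi\tilde g}(1+\mathbf i\xi w_I/\sqrt N)+O(\xi^2/N)$, the last term of (2) equals

$$
\mathbf i\xi\,\mathbb E[f_Iw_I^2e^{\mathbf i\xi\tilde g}]+O\big(\Delta_1+\xi^2/\sqrt N\big).
$$

We have $\Pr[f_I\ne f]\le\Pr[1\in P]\le k/n$, $\Pr[w_I^2\ne1]\le d^2/q$, and $|g-\tilde g|\le N^{-1/2}$. Therefore

$$
\mathbb E[f\,(g-\mathbf i\xi)e^{\mathbf i\xi g}]
=N^{-1/2}\mathbb E[W(P)e^{\mathbf i\xi g}]+(1+\xi^2)\,o(1), \tag{3}
$$

where the $o(1)$ is uniform in $\xi$. Integrating (3) against the rapidly decaying Fourier transform of $\psi$ gives the stated identity.

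Finally, apply (3) to $f\equiv1$, for which $P=\varnothing$. The characteristic function $\phi$ of $g$ then satisfies $\phi'(\xi)+\xi\phi(\xi)\to0$ locally uniformly. As $\phi(0)=1$, we get $\phi(\xi)\to e^{-\xi^2/2}$. ∎

### Proof of Lemma 4.4

Let $x_j=\{a_1,\dots,a_j\}$, and let $\beta_j$ be the fraction of attributes $e\in E$ with $f(x_j\cup\{e\})=1$. Put

$$
A=\{f(x_{n-1})=0\},\qquad S=\sum_{j=\ell}^{n-2}\beta_j .
$$

**Step 1: the last position.** By symmetry, the left side of the lemma is $\frac nk\mathbb E[\mathbf 1\{n\in P\}\psi(g)]$. Since $\Pr[n\in P]\le k/n$, Cauchy–Schwarz shows that replacing $g$ by $g_{n-1}$ changes it by at most $\|\psi'\|_\infty\sqrt{\Delta_3}$. Averaging over $a_n$ then gives

$$
\mathbb E\Big[\frac{|P|}k\psi(g)\Big]=\frac nk\,\mathbb E[\mathbf 1_A\beta_{n-1}\psi(g_{n-1})]+o(1). \tag{4}
$$

**Step 2: a random order.** Suppose $A$ holds and $f(x_{n-1}\cup\{e\})=1$. Then some $k-1$ positions of $[n-1]$, together with $e$, cover a term of $f$. After a uniform permutation of $[n-1]$, these positions all lie in $[j]$ with probability $\binom j{k-1}/\binom{n-1}{k-1}$.

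The nonnegative weight $\mathbf 1_A\psi(g_{n-1})$ is invariant under these permutations. Hence

$$
\mathbb E[\mathbf 1_A\beta_j\psi(g_{n-1})]\ge
\frac{\binom j{k-1}}{\binom{n-1}{k-1}}\,\mathbb E[\mathbf 1_A\beta_{n-1}\psi(g_{n-1})].
$$

For $\ell\le j\le n-2$, the coefficients sum to

$$
\frac{\binom{n-1}k-\binom\ell k}{\binom{n-1}{k-1}}
\ge\frac{n-k}k\Big(1-\Big(\frac\ell{n-1}\Big)^k\Big)=(1-o(1))\frac nk .
$$

Both sides of (4) are bounded, so they are at most $\mathbb E[\mathbf 1_AS\psi(g_{n-1})]+o(1)$.

**Step 3: a supermartingale.** For $\ell\le j\le n-1$, let

$$
Y_j=\mathbf 1\{f(x_j)=0\}\exp\Big(\sum_{i=\ell}^{j-1}\beta_i\Big).
$$

Then $\mathbb E[Y_{j+1}\mid a_1,\dots,a_j]=Y_je^{\beta_j}(1-\beta_j)\le Y_j$, and $Y_\ell\le1$. Consequently

$$
\mathbb E[\mathbf 1_Ae^S\mid a_1,\dots,a_\ell]\le1. \tag{5}
$$

In particular $\mathbb E[\mathbf 1_AS^2]\le2$. By Cauchy–Schwarz and $\Delta_3\to0$, we may replace $g_{n-1}$ by $g_\ell$ in the bound from Step 2, at a cost of $o(1)$.

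The inequality $\ln y\le y-1$ gives $S\le\lambda e^S-1-\ln\lambda$. Together with (5), this yields

$$
\mathbb E[\mathbf 1_AS\psi(g_\ell)]\le\lambda\,\mathbb E\psi(g_\ell)-(1+\ln\lambda)\,\mathbb E[\mathbf 1_A\psi(g_\ell)].
$$

Finally, $\mathbf 1_A=1-f$ unless $n\in P$, and $\mathbb E(g-g_\ell)^2\to0$. Replacing $\mathbf 1_A$ by $1-f$ and $g_\ell$ by $g$ thus costs $o(1)$. ∎

### Proof of Theorem 4.5

Consider the measures $B\mapsto\mathbb E[f\mathbf 1\{g\in B\}]$ and $B\mapsto\mathbb E[\frac{|P|}k\mathbf 1\{g\in B\}]$. Both are dominated by the law of $g$, which converges to the Gaussian law. Along a subsequence they therefore converge weakly to measures with densities $F\varphi$ and $R\varphi$, where $\varphi$ is the Gaussian density and $0\le F,R\le1$. These limits have no atoms, so engagement tends to $\mathbb EF(\gamma)$ and error tends to $\mathcal E_\tau(F)$.

By Lemma 4.4, almost everywhere $R\le\lambda-(1+\ln\lambda)(1-F)$ for all rational $\lambda>0$. Taking the infimum over $\lambda$ gives

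$$
R\le(1-F)\ln\frac1{1-F}\quad\text{a.e.}, \tag{6}
$$

where the right side is $0$ at $F=1$.

By the definition of $\Delta_2$,

$$
N^{-1/2}\big|\mathbb E[W(P)\psi(g)]\big|\le\frac M{\sqrt N}\,\mathbb E\Big[\frac{|P|}k|\psi(g)|\Big]+\|\psi\|_\infty\Delta_2 .
$$

Pass to the limit in Lemma 4.3, and write $\chi=\psi\varphi$. Since $(u\psi-\psi')\varphi=-\chi'$, we obtain

$$
\Big|\int F\chi'\Big|\le c\int R\,|\chi|
$$

for every test function $\chi$. Thus $F$ has a Lipschitz version, and $|F'|\le cR$ almost everywhere.

On any interval where $0<F<1$, let $U=G^{-1}(F)=\ln\ln\frac1{1-F}$. By (6), $|U'|\le c$ almost everywhere. So $U$ cannot diverge at a finite endpoint of the interval. Hence $F\equiv0$, or $F\equiv1$, or $U$ is defined and $c$-Lipschitz on all of $\mathbb R$.

In the last case set $b=U(\tau)-c\tau$. Then $F\le G_{c,b}$ to the right of $\tau$, and $F\ge G_{c,b}$ to its left. Therefore

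$$
\mathcal E_\tau(F)\ge\mathcal E_\tau(G_{c,b})\ge\Psi_\tau(c). \tag{7}
$$

The two constant functions are limits of $G_{c,b}$ as $b\to\pm\infty$, so their errors are also at least $\Psi_\tau(c)$. ∎

## B Missing Proofs from Section 4.2

### Proof of Lemma 4.6

The item $x$ is fixed, and its $N$ weights are independent uniform signs. Let

$$
V=\prod_{T\subseteq x,\ |T|=d}\big(1+c_0w(T)/\sqrt N\big).
$$

Then $\ln V=c_0g-c_0^2/2+O(N^{-1/2})$ and $\mathbb Eg^2=1$. It therefore suffices to show that $Z-V\to0$ in probability. By independence, for every $k$-set $z\subseteq x$,

$$
\mathbb EV^2=(1+c_0^2/N)^N\to e^{c_0^2},\qquad
\mathbb E[\Lambda(z)V]=(1+c_0^2/K)^K\to e^{c_0^2}. \tag{8}
$$

Similarly, $\mathbb E[\Lambda(z)\Lambda(z')]=(1+\theta^2)^{\binom jd}$ when $|z\cap z'|=j$.

Let $J$ be the overlap of two independent uniform $k$-subsets of $x$. It has mean $\mu=k^2/n$ and variance at most $\mu$. Also,

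$$
\Pr[J=j]\le\mathbb E\binom Jj=\frac{\binom kj^2}{\binom nj}\le\frac{\mu^j}{j!}\le\Big(\frac{e\mu}j\Big)^j. \tag{9}
$$

If $d=1$, then (9) gives $\mathbb EZ^2=\mathbb E(1+\theta^2)^J\le e^{\theta^2\mu}=e^{c_0^2}$. With (8), this shows $\mathbb E(Z-V)^2\to0$.

From now on let $d\ge2$ and $\rho=(c_0/c)^2<1$. Then

$$
\theta^2K=(2\rho+o(1))\,kL,\qquad\theta\to0,\qquad\mu\to\infty .
$$

**Truncation.** Fix $\eta>0$ with $(1+2\eta)\rho<1$. Define

$$
\tilde\Lambda(z)=\Lambda(z)\,\mathbf 1\{W(z)\le(1+\eta)\theta K\},
$$

and let $\tilde Z$ be its average over the $k$-subsets of $x$.

Reweight the law of $w$ in proportion to $\Lambda(z)$, or in proportion to $\Lambda(z)V$. In both cases the weights inside $z$ remain independent, with mean at most $\theta+c_0/\sqrt N=(1+K/N)\theta$. By Chebyshev's inequality, the truncation removes reweighted probability $O(1/(\theta^2K))=o(1)$. Hence

$$
\mathbb E|Z-\tilde Z|\to0,\qquad\mathbb E[\tilde ZV]\to e^{c_0^2}. \tag{10}
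$$

Write $\mathbb E\tilde Z^2=\sum_j\Pr[J=j]\,m_j$, where $m_j=\mathbb E[\tilde\Lambda(z)\tilde\Lambda(z')]$ for $|z\cap z'|=j$. With $s=j/k$, dropping the truncation gives

$$
m_j\le\exp(\theta^2Ks^d). \tag{11}
$$

We split the sum into three ranges.

**Small overlaps: $j<e^4\mu$.** The exponent in (11) is $(1+o(1))c_0^2(j/\mu)^d$, which is bounded in this range. Since $J/\mu\to1$ in probability, the range contributes at most $e^{c_0^2}+o(1)$.

**Intermediate overlaps: $e^4\mu\le j\le k/8$.** Here $\ln(j/\mu)=L+\ln s\ge4$. For large $n$, the exponent in (11) is at most $2Lsj$.

The function $s\mapsto L+\ln s-4Ls$ is concave. For large $n$ it is positive at both $s=e^4k/n$ and $s=1/8$. Hence $2Ls\le\frac12\ln(j/\mu)$ throughout the range. By (9),

$$
\Pr[J=j]\,m_j\le\exp\big(-j\big(\tfrac12\ln(j/\mu)-1\big)\big)\le e^{-j}.
$$

As $\mu\to\infty$, this range contributes $o(1)$.

**Large overlaps: $j>k/8$.** Let

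$$
r=\binom jd\Big/K\le s^2,\qquad\lambda=\operatorname{artanh}\theta=(1+o(1))\theta,\qquad\nu=\frac\theta{1+r}\le\lambda .
$$

Since $\Lambda(z)=(1-\theta^2)^{K/2}e^{\lambda W(z)}$, the truncation gives

$$
\tilde\Lambda(z)\le\exp\big(-\theta^2K/2+(\lambda-\nu)(1+\eta)\theta K+\nu W(z)\big).
$$

The bound $\cosh y\le e^{y^2/2}$ gives $\mathbb Ee^{\nu(W(z)+W(z'))}\le e^{\nu^2K(1+r)}$. Combining these, uniformly in $j$,

$$
\ln m_j\le\theta^2K\Big((1+2\eta)\frac r{1+r}+o(1)\Big)\le(1+2\eta)\rho\,jL+o(kL).
$$

The last step uses $\frac r{1+r}\le\frac{s^2}{1+s^2}\le\frac s2$. By (9), $\Pr[J=j]\le e^{-jL+O(k)}$ in this range. Since $(1+2\eta)\rho<1$, the range contributes at most $ke^{-\Omega(kL)}=o(1)$.

Altogether $\mathbb E\tilde Z^2\le e^{c_0^2}+o(1)$. By (8) and (10), $\mathbb E(\tilde Z-V)^2\to0$, and so $Z-V\to0$ in probability. ∎

### Proof of Theorem 4.7

By symmetry we may fix the item. The expected error is

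$$
\mathbb E_w\big[(1-e^{-\alpha Z})\mathbf 1\{g\le\tau\}+e^{-\alpha Z}\mathbf 1\{g>\tau\}\big].
$$

By Lemma 4.6, $1-e^{-\alpha Z}-G(c_0g+b)\to0$ in probability. By the central limit theorem, $g$ converges in law to $\gamma$. The expression therefore tends to $\mathcal E_\tau(G_{c_0,b})$. It is an upper bound on $\mathbb E_w\varepsilon_k$. Let $c_0\uparrow c$, and then take the infimum over $b$. ∎

## C Missing Proofs from Sections 2 and 5

### Proof of Theorem 2.3

First let $0<t<\infty$. By Lemma 4.2, there are $\delta_n\to0$ such that $\Delta_1+\Delta_2+\Delta_3\le\delta_n$ with probability tending to $1$. Among these weight vectors, choose one minimizing $\varepsilon_k$ for each $n$. This is a regular sequence. Thm. 4.5 therefore shows that $\varepsilon_k\ge\Psi_\tau(c)-o(1)$ with probability tending to $1$.

Thm. 4.7 gives $\mathbb E\varepsilon_k\le\Psi_\tau(c)+o(1)$. The two bounds together imply $\mathbb E|\varepsilon_k-\Psi_\tau(c)|\to0$.

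For $t=\infty$, use monotonicity in $k$ and $\Psi_\tau(c)\to0$. For $t=0$, the lower bound follows from monotonicity in $k$ and continuity of $\Psi_\tau$. A constant rule gives the matching upper bound in expectation. ∎

### Proof of Corollary 5.1

The Lipschitz bound on $\Psi_\tau$ gives $\Gamma(t)\le t^{(d+1)/2}/e$. For $d\ge2$, this means $\Gamma(t)/t\to0$ as $t\to0$. Since $\Gamma(t)>0$ for large $t$, there are $0<t_1<t_2$ with $\Gamma(t_1)/t_1<\Gamma(t_2)/t_2$.

Convexity would make $(\varepsilon_1-\varepsilon_k)/(k-1)$ nonincreasing in $k$. Thm. 2.3, applied at $k=1$ and $k=\lceil t_i\kappa_d(n)\rceil$, contradicts this with probability tending to $1$.

For $\tau=0$,

$$
\tfrac12-\mathcal E_0(G_{c,b})=\tfrac12\,\mathbb E\big[G(b+c|\gamma|)-G(b-c|\gamma|)\big]\le\frac ce\,\mathbb E|\gamma| .
$$

Since $G'(0)=1/e$, dominated convergence shows that $b=0$ attains this bound asymptotically as $c\to0$. Finally, $\mathbb E|\gamma|=\sqrt{2/\pi}$. ∎

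### Proof of Proposition 5.2

**Upper bound.** Draw $\hat w$ uniformly among the weight vectors consistent with the sample, and output an optimal choice function for $\hat w$. This is a draw from the posterior, so $\hat w$ is marginally uniform and Thm. 2.3 applies to it.

For fixed $\delta>0$, the probability that some consistent vector mislabels more than a $\delta$ fraction of items is at most $2^Qe^{-\delta m}\to0$. The claim follows by the triangle inequality.

**Lower bound.** We use Marton's (1986) inequality: any law $\pi$ on $\{\pm1\}^Q$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{Q\,\mathrm{KL}(\pi\,\|\,\mathrm{unif})/2}$.

Apply it to the posterior of $w$ given the sample. The expected divergence is the mutual information between $w$ and the sample, which is at most $m\ln2$. We obtain a uniform $w'$, independent of the sample, whose expected distance from $w$ is at most $\sqrt{Qm}=o(Q)$.

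Let $u=w-w'$, draw a fresh item as in Sec. 4.1, and let $g,g'$ be its qualities under $w,w'$. Then

$$
\mathbb E_a(g-g')^2=\mathbb E_au_{[d]}^2+B(u),\qquad B(u)=N^{-1}\sum_{I\ne I'}\mathbb E_a[u_Iu_{I'}].
$$

The first term is at most $4/Q$ times the Hamming distance, so its expectation is $o(1)$.

Each summand of $B$ equals $\mathbb E\big[(\mathbb E[u_I\mid a_i,\ i\in I\cap I'])^2\big]$. So $B$ is a positive semidefinite quadratic form, and $B(u)\le2B(w)+2B(w')$. By (1), this also has expectation $o(1)$.

Thus $g-g'\to0$ in probability. Since $g'$ is asymptotically Gaussian, the two labels agree with probability $1-o(1)$. Given the sample and any item with $n$ distinct attributes, the $w'$-label is positive with probability $\Pr[\gamma>\tau]+o(1)$. Every prediction therefore errs with probability at least $\Psi_\tau(0)-o(1)$. ∎

### Proof of Corollary 5.3

Let $c=t^{(d+1)/2}$ and $\sigma=\operatorname{sign}(\gamma-\tau)$. As $\tau>0$, we have $\Psi_\tau(0)=\Pr[\gamma>\tau]$ and

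$$
\mathcal E_\tau(F)=\Psi_\tau(0)-\mathbb E[F(\gamma)\sigma].
$$

For $0<c<\infty$, the quantity $\mathbb E[e^{c\gamma}\sigma]=e^{c^2/2}\big(2\Pr[\gamma>\tau-c]-1\big)$ has the sign of $c-\tau$.

**Part 1.** Let $0<c\le\tau$. For every $b$, the function $r(u)=G_{c,b}(u)e^{-cu}$ is strictly decreasing, because $(1-e^{-y})/y$ is. Hence

$$
\mathbb E[G_{c,b}(\gamma)\sigma]<r(\tau)\,\mathbb E[e^{c\gamma}\sigma]\le0 .
$$

So $\Gamma(t)=0$. Moreover, by (7), every $F$ of the form $G\circ U$ in Thm. 4.5 has error strictly above $\Psi_\tau(0)$. The same is true of $F\equiv1$.

An optimal choice function does at least as well as rejecting everything. Along regular sequences its only possible limit is therefore $F\equiv0$, and its engagement tends to $0$. Lemma 4.2 turns this into convergence in probability. If $t=0$, regard the induced function as a DNF of larger width, with $0<c\le\tau$, and argue in the same way.

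**Part 2.** Let $\tau<c<\infty$. By dominated convergence,

$$
e^{-b}\,\mathbb E[G_{c,b}(\gamma)\sigma]\to\mathbb E[e^{c\gamma}\sigma]>0\qquad\text{as }b\to-\infty .
$$

Thus $\Gamma(t)>0$. For $t=\infty$ this is immediate. In both cases, an optimal choice function has engagement at least $\Pr_x[v(x)>0]-\varepsilon_k$. By Lemmas 4.2 and 4.3 and Thm. 2.3, this tends to $\Gamma(t)$ in probability. ∎
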